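# Limits of sparse polynomial approximation for point values of optimal controls constrained by elliptic PDEs with lognormal coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask whether the energy-norm convergence rates of Chen and Ghattas for elliptic optimal control with lognormal coefficients extend to the value of the control at an interior point. Under their assumption on the random field, the Hermite approximation rate does extend in two space dimensions. In three dimensions, we bound the best $N$-term error by $C\exp(-c(\log\log\log N)^2)$. With a single Gaussian parameter, we bound it and the Gauss–Hermite quadrature error by $C\exp(-c(\log\log N)^2)$. Our main result is that these orders are optimal. For zero source and constant target, any bound with a faster growing exponent fails, for infinitely many $N$, for some continuous scalar coefficient. With one parameter, this happens for a Baire-generic positive continuous mode. The examples make the diffusion generated by the elliptic operator evaluate a Boolean formula.

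## 1. Introduction

When the coefficient of a controlled PDE is a random field, the optimal control becomes a function of the random parameters. Each evaluation of this function requires the solution of an optimality system. Polynomial surrogates and deterministic quadrature are attractive because they can need far fewer evaluations than Monte Carlo sampling.

For lognormal diffusion, Bachmayr, Cohen, DeVore and Migliorati [3] derived algebraic Hermite approximation rates from a weighted summability condition on the modes of the field. The condition asks for no spatial smoothness. It also leads to algebraic rates for quadrature, interpolation and least squares [4, 7, 9]. Stronger spatial norms have been treated for smoother modes [10]. Chen and Ghattas [8] established approximation and quadrature rates for distributed optimal control in space dimensions $d=1,2,3$. Their theorems measure the control in $H^1_0$, while their experiment computes its expected value at a point. The theorems cover this quantity only for $d=1$.

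Less is known about lower bounds. Adcock, Griebel and Maier [1] excluded algebraic rates in the worst case over all Lipschitz operators on an infinite-dimensional Gaussian space, which does not settle the question for a given equation. The closest work to ours comes from regularity theory. Guerra [12] used a two-well construction to show that, for $d\ge3$, the De Giorgi–Nash–Moser Hölder exponent can be exponentially small in the ellipticity. That result concerns dependence on the spatial variable, whereas we need to prescribe dependence on a parameter.

In this work, we determine how far the results of [8] extend to point values. Under the assumption of [8], the best $N$-term Hermite error satisfies the following bounds, up to a constant factor.

| Setting | Error bound |
|---|---|
| $d\le2$ | $N^{-(1/p-1/2)}$, the rate of [8] |
| $d=3$, one parameter | $\exp(-c(\log\log N)^2)$ |
| $d=3$, countably many parameters | $\exp(-c(\log\log\log N)^2)$ |

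The main contribution is that the exponents in the last two rows have optimal order, in the sense of lower bounds along subsequences. The examples have zero source, constant target and continuous modes. They satisfy the assumption for every $p$, so the same controls converge in $H^1_0$ faster than any power of $N$. The one-parameter lower bound also holds for every sequence of quadrature rules with moderately growing weights. Thus Gauss–Hermite quadrature can fail to have any algebraic rate for a one-dimensional integral on which Monte Carlo has rate $1/2$.

The construction uses the outward drift of three-dimensional diffusion in the logarithm of the radius. Thin layers steer the diffusion between angular wells, which store information over exponentially many scales. This trapping is akin to the mechanism in [12]. We combine many wells to amplify an exponentially small change of the parameter. The amplification follows Moore and Shannon [13] and Valiant [17]; its use with little memory is known from the coin problem in complexity theory [6].

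Section 2 describes the problem and states the outcome of the construction. Sections 3 and 4 contain the approximation and quadrature results. The construction occupies Section 5, and Section 6 lists the remaining questions.

## 2. Problem setting

This section introduces the point values, the elliptic estimates that we use, and the theorem behind the lower bounds. Positive constants $c,C$ may change from line to line and depend only on fixed data.

### 2.1. The optimal control problem

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain and let $V=H^1_0(D)$. Let
$$\kappa(x,\boldsymbol y)=\sum_{j\ge1}y_j\kappa_j(x),$$
where $\kappa_j\in L^\infty(D)$ and the $y_j$ are independent with standard normal law $\gamma$.

**Assumption 1** ([3, 8]). For some $0<p<2$ and $q=2p/(2-p)$, there are $\rho_j>0$ with $(\rho_j^{-1})\in\ell^q$ and $\sup_x\sum_j\rho_j|\kappa_j(x)|<\infty$.

Since $\|\kappa\|_\infty\le C\sup_j|y_j|/\rho_j$, a union bound gives
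$$\mathbb P(\|\kappa\|_\infty>t)\le Ce^{-ct^2}.\tag{2.1}$$

Given $f,u_d\in L^2(D)$ and $\beta>0$, the problem of [8] is to minimize $\frac12\mathbb E\|u-u_d\|_{L^2}^2+\frac\beta2\mathbb E\|z\|_{L^2}^2$ over parameter-dependent controls $z$, subject to the first equation below. The optimal pair $(u,z)\in V\times V$ solves
$$-\nabla\cdot(A\nabla u)=f+z,\qquad-\nabla\cdot(A\nabla z)=(u_d-u)/\beta,\tag{2.2}$$
with $A=e^\kappa I$. We fix $x_0\in D$ and study
$$F(\boldsymbol y)=z(x_0;\boldsymbol y).$$

### 2.2. Elliptic estimates and stability

Let $d=3$. We also consider (2.2) for symmetric measurable matrices with $M^{-1}I\le A\le MI$. For solutions of $-\nabla\cdot(A\nabla v)=g$ we use three classical estimates [11, Chapter 8]. The dependence on $\ell$ in the third follows from the Harnack inequality of [5]. See also [2] for explicit constants.

* **(E1)** On concentric balls, $\sup_{B_{s/2}}|v|\le CM^C\big(s^{-1/2}\|v\|_{L^6(B_s)}+s^{1/2}\|g\|_{L^2(B_s)}\big)$.
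* **(E2)** If $v\in H_0^1(O)$ and $A\ge a_-I$ on $O$, then $\|v\|_\infty\le Ca_-^{-1}(\operatorname{diam}O)^{1/2}\|g\|_{L^2(O)}$.
* **(E3)** If $g=0$ and $a_-I\le A\le\ell^2a_-I$ on $B_s$, then $\operatorname{osc}_{B_{s/2}}v\le(1-e^{-C\ell})\operatorname{osc}_{B_s}v$.

By (E2), replacing $v$ on a set of diameter $s$ by the $A$-harmonic function with the same boundary values changes it by at most $CMs^2\|g\|_\infty$. We call this *harmonic replacement*.

Recall that $A_k$ H-converges to $A$ if the solutions of the Dirichlet problems converge weakly in $V$ for every right-hand side. This convergence is local and is implied by convergence almost everywhere [16].

**Lemma 2.1.** *System (2.2) has a unique solution, with the following properties.*

1. *If $A\ge a_-I$, then $u$ and $z$ are bounded by $C/a_-$ in $V$ and in $L^\infty$.*
2. *If $(u',z')$ corresponds to $A'$, then $\|u-u'\|_V+\|z-z'\|_V\le CM\big\||A-A'|(|\nabla u'|+|\nabla z'|)\big\|_{L^2}$.*
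3. *For $B(x_0,s)\subset D$, we have $\operatorname{osc}_{B(x_0,s)}z\le CM^Cs^\alpha$, where $\alpha=e^{-CM}\le1/4$.*
4. *If $A_k$ H-converges to $A$ with a common $M$, then $z_k(x_0)\to z(x_0)$.*

*Proof.* Add $\beta$ times the second equation to the first. The coupling terms are skew, so the Lax–Milgram lemma gives well-posedness and part 2. Testing the first equation with $z$ and the second with $u$ gives
$$\beta\|z\|_{L^2}^2+\|u\|_{L^2}^2=(u_d,u)-\beta(f,z).$$
Both right-hand sides in (2.2) are therefore bounded in $L^2$ independently of $A$. Part 1 follows from the energy estimate and (E2).

By (E2) and (E3), $\operatorname{osc}_{B_{s/2}}z\le(1-e^{-CM})\operatorname{osc}_{B_s}z+CMs^{1/2}$. Iteration gives part 3. In part 4, the pairs $(u_k,z_k)$ are precompact in $L^2$, and every limit solves (2.2) for $A$. Part 3 then gives convergence at $x_0$. ∎

### 2.3. Point values with prescribed oscillations

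Write $F_\psi(y)$ for the point value in the one-parameter case $\kappa=y\psi(x)$, and set
$$\mathcal K=\{\psi\in C(\overline D):\min\psi>0\}.$$
This open subset of $C(\overline D)$ is a Baire space. Lemma 2.1 gives $|F_\psi(y)|\le Ce^{\|\psi\|_\infty|y|}$. It also shows that $F_\psi$ depends continuously on $\psi$, both at each $y$ and in $L^2_\gamma$.

Fix $\psi_0\in\mathcal K$ that is constant near $x_0$, and fix $0<\delta\le\frac13\min\psi_0$. Such $\psi_0$ are dense in $\mathcal K$. Call a function on $\mathbb R$ *realizable* if, for each finite set of points, it is a limit both in $L^2_\gamma$ and at those points of functions $F_\psi$ with $\psi\in\mathcal K$ and $\|\psi-\psi_0\|_\infty\le\delta$.

**Theorem 2.2.** *Let $d=3$, $f=0$ and $u_d=1$. Let $m$ be a sufficiently large integer and put $h=\exp(-m^{2/3})$. There are a compact interval $J\subset(0,C\log m]$ and a function $\theta:J\to\mathbb R$ with Lipschitz constant at most $m^C$, greater than $0.3$ at the left endpoint and less than $0.17$ at the right endpoint, for which the following holds.*

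*For every nonempty $S\subset h\mathbb Z\cap[\frac15,\frac14]$ there are realizable functions $F^0,F^1$ whose difference $G=F^1-F^0$ satisfies:*

* *(a) $|G(y)|\le Ce^{-cm}e^{C|y|}$, unless $|y|\in J$ and $\operatorname{dist}(\theta(|y|),S)<3h$;*
* *(b) $G(y)+G(-y)\ge-Ce^{-cm}$ for $y\in J$;*
* *(c) $G(y)+G(-y)\ge m^{-C}$ if $y\in J$ and $\operatorname{dist}(\theta(y),S)\le h$.*

*The constants may depend on $\psi_0$ and $\delta$, but not on $m$, $S$ or $y$.*

The proof is given in Section 5.

## 3. Sparse polynomial approximation

Let $H_{\boldsymbol\nu}$ be the orthonormal Hermite polynomials and $\widehat F_{\boldsymbol\nu}$ the coefficients of $F$. In this section we estimate the best $N$-term error
$$e_N(F)=\inf_{|\Lambda|\le N}\Big(\sum_{\boldsymbol\nu\notin\Lambda}|\widehat F_{\boldsymbol\nu}|^2\Big)^{1/2}.$$

### 3.1. Algebraic convergence in two dimensions

**Theorem 3.1.** *Under Assumption 1, if $d\le2$, then $e_N(F)\le CN^{-(1/p-1/2)}$.*

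*Proof.* For $d=1$ this follows from [8, Theorem 3.1], so let $d=2$. Put $M=e^{\|\kappa\|_\infty}$ and consider the coefficient $e^{\kappa+\xi}$, with $\xi$ complex and $\|\xi\|_\infty<1$. The system remains coercive. Its solution is holomorphic in $\xi$ and bounded by $CM$ in $V\times V$.

We apply Widman's hole-filling argument to $E(s)=\int_{B(x_0,s)}|\nabla z|^2$. The Caccioppoli inequality, with the mean over the annulus subtracted, and the Poincaré inequality give
$$E(s/2)\le CM^4\big(E(s)-E(s/2)\big)+CM^Cs.$$
Hence $E(s)\le CM^Cs^{cM^{-4}}$. In the plane, the means of $z$ over $B_s$ and $B_{s/2}$ differ by at most $CE(s)^{1/2}$. Summing over dyadic radii shows that $z(x_0)$ is holomorphic in $\xi$ and bounded by $CM^C$.

Fix an integer $r>2/q$ and rescale $\boldsymbol\rho$ so that $\sqrt r\sum_j\rho_j|\kappa_j|\le1/2$. Apply Parseval's identity on finite-dimensional tori with radii $\sqrt r\rho_j$. Since $\boldsymbol\mu!\le r^{|\boldsymbol\mu|}$ when $\|\boldsymbol\mu\|_\infty\le r$, we obtain
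$$\sum_{\|\boldsymbol\mu\|_\infty\le r}\frac{\boldsymbol\rho^{2\boldsymbol\mu}}{\boldsymbol\mu!}\,\mathbb E|\partial^{\boldsymbol\mu}F|^2\le C\,\mathbb E[M^C]<\infty.$$
By the Hermite identity of [3], recalled in [8, Lemma 3.3], the left side equals $\sum b_{\boldsymbol\nu}|\widehat F_{\boldsymbol\nu}|^2$ for weights with $(b_{\boldsymbol\nu}^{-1})\in\ell^{q/2}$. Hölder's inequality gives $(\widehat F_{\boldsymbol\nu})\in\ell^p$, and Stechkin's lemma gives the rate. ∎

### 3.2. Upper bounds in three dimensions

**Theorem 3.2.** *Let $d=3$ and let $N$ be large.*

1. *If $\kappa=y\psi$ with $\psi\in L^\infty(D)$, then $e_N(F)\le C\exp(-c(\log\log N)^2)$.*
2. *Under Assumption 1, $e_N(F)\le C\exp(-c(\log\log\log N)^2)$.*

*Proof.* For part 1, we first show that
$$|F(y)-F(y')|\le\exp(Ce^{Ct})\,|y-y'|\qquad\text{for }|y|,|y'|\le t.\tag{3.1}$$
Let $M=e^{t\|\psi\|_\infty}$, and use primes for quantities at $y'$. The difference $w=z-z'$ solves
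$$-\nabla\cdot(A\nabla w)=\nabla\cdot H+(u'-u)/\beta,\qquad H=(A-A')\nabla z'.$$
The second source contributes at most $CM^C|y-y'|$, by Lemma 2.1 and (E2). Lemma 2.1 and the Caccioppoli inequality give
$$\|H\|_{L^2(B(x_0,s))}\le CM^Cs^{1/2+\alpha}|y-y'|.$$

Split $H$ over the dyadic annuli about $x_0$ with outer radii $s_k=2^{-k}s_0$, assigning the rest of $D$ to $k=0$. The corresponding solutions $w_k\in V$ satisfy $\|w_k\|_{L^6}\le CM^Cs_k^{1/2+\alpha}|y-y'|$ and are $A$-harmonic in $B(x_0,s_k/2)$. The mean of $|w_k|$ over $B(x_0,s)$ is thus at most $CM^Cs_k^\alpha|y-y'|$. For $s\le s_k/4$ this is (E1), and otherwise it is Hölder's inequality. Summing over $k$ and letting $s\to0$ gives the Lipschitz constant $CM^C/\alpha$, which proves (3.1).

Take $t=c\log\log N$, with $c$ so small that this constant is at most $N^{1/4}$. Let $\widetilde F$ agree with $F$ on $[-t,t]$ and be extended continuously by constants. Then $\|F-\widetilde F\|_{L^2_\gamma}\le Ce^{-ct^2}$ and
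$$e_N(\widetilde F)\le N^{-1/2}\|\widetilde F'\|_{L^2_\gamma}\le N^{-1/4}.$$

For part 2, let $s=1/p-1/2$ and let $\overline F$ be the mean of $z$ over $B(x_0,N^{-s})$. This mean is a functional on $V$ of norm at most $CN^{s/2}$. Hence $e_N(\overline F)\le CN^{-s/2}$ by [8, Theorem 3.1].

Put $t=\frac12\log\log\log N$. Where $\|\kappa\|_\infty\le t$, the exponent in Lemma 2.1 is at least $(\log N)^{-1/2}$, so $|F-\overline F|\le Ce^{Ct}e^{-s\sqrt{\log N}}$. The complementary event contributes at most $Ce^{-ct^2}$ in $L^2$, by (2.1). ∎

### 3.3. Lower bounds in three dimensions

**Theorem 3.3.** *Let $d=3$, $f=0$ and $u_d=1$, with $D$, $x_0$ and $\beta$ arbitrary. Let $\omega(N)\to\infty$, however slowly.*

1. *For every $\psi$ in a dense $G_\delta$ subset of $\mathcal K$,*
$$e_N(F_\psi)>\exp\big(-\omega(N)(\log\log N)^2\big)\quad\text{for infinitely many }N.$$
2. *There are $\kappa_j\in C(\overline D)$ that satisfy Assumption 1 for every $0<p<2$ and for which*
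$$e_N(F)>\exp\big(-\omega(N)(\log\log\log N)^2\big)\quad\text{for infinitely many }N.$$

*Proof.* We proceed in three steps.

*Step 1: one value of $N$.* In Theorem 2.2, let $m^{C_0}$ bound the Lipschitz constant of $\theta$, and put $N=\lfloor e^{\sqrt m}\rfloor$. List the points of $4h\mathbb Z\cap[\frac15,\frac14]$ as $t_1>t_2>\cdots$, and take $S=\{t_i:i\text{ even}\}$. Let $y_i$ be the first point of $J$ with $\theta(y_i)=t_i$. The intervals $J_i=[y_i,y_i+hm^{-C_0}]$ lie in $J$, are disjoint, and are ordered by $i$. On $J_i$ we have $|\theta-t_i|\le h$. Define
$$\mathcal T(g)=\sum_i(-1)^i\int_{J_i}\big(g(y)+g(-y)\big)\,dy.$$
Using (a) for odd $i$ and (c) for even $i$ gives $\mathcal T(G)\ge m^{-C}$. The norm of $\mathcal T$ on $L^2_\gamma$ is at most $e^{C\log^2m}$.

The Hermite polynomials satisfy $|H_k(y)|\le C(k+1)^{-1/12}e^{y^2/4}$ [15, Section 8.91] and $H_k'=\sqrt kH_{k-1}$. The alternating signs give $|\mathcal T(H_k)|\le2h(\sup_J|H_k|+\int_J|H_k'|)$. Combining this with the direct bound,
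$$|\mathcal T(H_k)|\le e^{C\log^2m}\min\{h\sqrt{k+1},(k+1)^{-1/12}\}\le e^{C\log^2m}h^{1/7}.$$
Splitting $F^i$ into its best $N$ terms and the remainder therefore yields
$$|\mathcal T(F^i)|\le e^{C\log^2m}\big(e_N(F^i)+\sqrt Nh^{1/7}\big).$$
Since $\sqrt Nh^{1/7}\le\exp(-cm^{2/3})$, one of $F^0,F^1$ has $e_N\ge e^{-C\log^2m}$. By realizability, there is $\psi\in\mathcal K$ with
$$\|\psi-\psi_0\|_\infty\le\delta,\qquad e_N(F_\psi)\ge\exp(-C(\log\log N)^2).$$

*Step 2: infinitely many $N$.* For each $k$, the set of $\psi$ satisfying the inequality of part 1 for some $N\ge k$ is open. It is dense by Step 1, since $\omega(N)$ eventually exceeds $C$. Baire's theorem proves part 1.

*Step 3: infinitely many parameters.* Let $c_j$ be proportional to $e^{-(\log j)^2}$, with $\sum c_j^2=1$, and set $\kappa_j=c_j\psi$. Assumption 1 holds for every $p$, with $\rho_j=j^{2/q}$, and $F(\boldsymbol y)=F_\psi(\sum c_jy_j)$. The addition formula
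$$H_n\Big(\sum_jc_jy_j\Big)=\sum_{|\boldsymbol\nu|=n}\sqrt{n!/\boldsymbol\nu!}\;\boldsymbol c^{\boldsymbol\nu}H_{\boldsymbol\nu}(\boldsymbol y)$$
distributes the square of the $n$th coefficient of $F_\psi$ according to a multinomial law. This is the law of independent Poisson variables with means $nc_j^2$, conditioned on having sum $n$. The conditioning event has probability at least $1/(e\sqrt n)$. A Poisson variable of mean at least one has no atom larger than $1/2$.

Let $k(n)=\#\{j:nc_j^2\ge1\}$, so that $\log k(n)\sim\sqrt{(\log n)/2}$. For large $n$, every multinomial atom is at most $e\sqrt n\,2^{-k(n)}\le2^{-k(n)/2}$. Thus $N(n)=\lfloor2^{k(n)/2-1}\rfloor$ terms capture at most half of the squared norm in each degree $n'\ge n$. Consequently,
$$e_{N(n)}(F)\ge e_n(F_\psi)/\sqrt2,\qquad\log\log\log N(n)\sim\tfrac12\log\log n.$$
Choose $\psi$ from part 1, applied to the sequence $\omega(N(n))/10$. ∎

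**Remark 3.1.** For slowly growing $\omega$, the error in part 1 is not $O(N^{-s})$ for any $s>0$. The error in part 2 is not even $O((\log N)^{-s})$ for any $s>0$.

## 4. Quadrature

We now turn to the expectation of the point value. One parameter already exhibits the obstruction, and in that case sparse quadrature reduces to a univariate rule.

**Assumption 2.** The rules $Q_N[g]=\sum_{k\le N}w_{N,k}\,g(y_{N,k})$ satisfy $\sum_k|w_{N,k}|e^{t|y_{N,k}|}\le C_tN^{C_t}$ for every $t>0$.

Gauss–Hermite rules satisfy this assumption. Their weights are positive, and the Gauss remainder formula gives $Q_N[y^{2k}]\le\mathbb E[y^{2k}]$ for all $k$. Hence
$$Q_N[e^{t|y|}]\le2e^{t^2/2}.\tag{4.1}$$

**Theorem 4.1.** *Let $d=3$.*

1. *For Gauss–Hermite quadrature, $\psi\in L^\infty(D)$ and large $N$,*
$$|\mathbb E[F_\psi]-Q_N[F_\psi]|\le C\exp(-c(\log\log N)^2).$$
2. *Let $f=0$, $u_d=1$ and $\omega(N)\to\infty$, and fix rules satisfying Assumption 2. For every $\psi$ in a dense $G_\delta$ subset of $\mathcal K$,*
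$$|\mathbb E[F_\psi]-Q_N[F_\psi]|>\exp\big(-\omega(N)(\log\log N)^2\big)\quad\text{for infinitely many }N.$$

*Proof.* For part 1, take $t$ and $\widetilde F$ from the proof of Theorem 3.2(1). By (4.1) and Markov's inequality, both $\mathbb E|F-\widetilde F|$ and $Q_N[|F-\widetilde F|]$ are at most $Ce^{-ct^2}$. By the Chebyshev–Markov–Stieltjes inequalities, the distribution functions of $Q_N$ and $\gamma$ differ by at most the largest weight, which is $O(N^{-1/2})$ [15]. Integration by parts bounds the error for $\widetilde F$ by $CtN^{-1/4}$.

For part 2, put $N=\lfloor e^{\sqrt m}\rfloor$. Let $S$ consist of the points of $h\mathbb Z\cap[\frac15,\frac14]$ at distance at least $3h$ from $\theta(|y_{N,k}|)$ for every node with $|y_{N,k}|\in J$. Property (a) and Assumption 2 give $|Q_N[G]|\le Ce^{-cm}$.

Since $Nh\to0$, the $h$-neighborhood of $S$ covers at least half of $[\frac15,\frac14]$. Its preimage under $\theta$ has length at least $m^{-C}$, by the Lipschitz bound. The Gaussian density on $J$ is at least $e^{-C\log^2m}$. Properties (a)–(c) now give $\mathbb E[G]\ge e^{-C\log^2m}$. One of $F^0,F^1$ therefore has quadrature error at least $\exp(-C(\log\log N)^2)$. Realizability and Baire's theorem finish the proof as before. ∎

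## 5. Construction of the example

In this section we prove Theorem 2.2. Choose $r>0$ such that $\psi_0$ equals a constant $\bar\psi$ on $B(x_0,3r)\subset D$. Set
$$a=e^{\bar\psi y},\qquad\ell=\cosh(\delta y),\qquad\varepsilon=m^{-14},\qquad L=\frac{10m}{\varepsilon},\qquad\lambda=\frac{L^2}{\ell^2},$$
and let $J=\{y>0:\frac12\le\lambda\le2\}$. For $|y|\in J$ we have $e^{|y|}\le m^C$.

### 5.1. Layered coefficients

**Lemma 5.1.** *Let $n$ be a measurable unit vector field on a measurable set $E\subset B(x_0,3r)$. Define*
$$A=a\big[\ell(I-n\otimes n)+\ell^{-1}n\otimes n\big]\ \text{ on }E,\qquad A=e^{y\psi_0}I\ \text{ elsewhere}.\tag{5.1}$$
*Then the resulting function $y\mapsto z(x_0;y)$ is realizable.*

*Proof.* Approximate $A$ almost everywhere by tensors of the same form, with $E$ a finite union of cubes and $n$ constant on each cube. In each cube, put $\psi=\bar\psi\pm\delta$ on alternating layers of equal thickness normal to $n$. As the thickness tends to zero, $e^{y\psi}I$ H-converges to the tensor with the arithmetic mean $a\ell$ along the layers and the harmonic mean $a/\ell$ across them [16]. Finally, mollify $\psi-\psi_0$.

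None of these approximations depends on $y$. By Lemma 2.1, the point values converge in each step for every $y$ and in $L^2_\gamma$. A diagonal choice completes the proof. ∎

Let $x_c=x_0+\frac r2e_3$. The *background* $A^b$ is (5.1) on the shell $r<|x-x_c|<2r$, with $n$ radial. The shell screens the ball inside it from the rest of the domain.

**Lemma 5.2.** *Let $x\in B(x_0,r/8)$ have the same third coordinate as $x_0$. For $y\in J$, the background control satisfies*
$$\partial_3z^b(x;y)=\frac{r+o(1)}{6a\beta}\ge m^{-C},\qquad|\nabla z^b(x;-y)|\le Ce^{-cm}.$$

*Proof.* In $B(x_c,2r)$ write $z^b=z_1+z_2+z_3$. Here $z_1,z_2$ have zero boundary values and sources $1/\beta$ and $-u^b/\beta$, while $z_3$ is $A^b$-harmonic.

The function $z_1$ is radial, and $\nabla z_1=-(x-x_c)/(3a\beta)$ inside the shell. Since $A^b\ge e^{2\delta y}I\ge\ell^2I$ on $D$, Lemma 2.1 gives $\|u^b\|_\infty\le C\ell^{-2}$. By (E2) and the interior estimate for the Laplacian, $|\nabla z_2(x)|\le C/(a\ell)$.

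Expand $z_3$ in spherical harmonics. In the shell, with $t=\log(|x-x_c|/r)$, the coefficient of degree $j\ge1$ is a multiple of a solution of
$$R''+R'=\ell^2j(j+1)R,\qquad R(0)=1,\quad R'(0)>0.$$
This solution satisfies $R(\log2)\ge2^{\ell-1}$. Parseval's identity on the two boundary spheres gives $|\nabla z_3(x)|\le m^C2^{-\ell}$, and the first claim follows.

At the parameter $-y$, the coefficient inside the shell is $a^{-1}\le\ell^{-1}$. The function $\phi=1-u^b+\mathrm i\sqrt\beta z^b$ solves $\Delta\phi=k^2\phi$ there, with $k^2=-\mathrm ia/\sqrt\beta$ and $\operatorname{Re}k\ge m$. Its mean over a sphere of radius $s$ is $\sinh(ks)/(ks)$ times its value at the center. Taking $s=r/8$ gives $|\phi|\le Ce^{-cm}$ on $B(x_0,r/4)$. The interior gradient estimate gives the second claim. ∎

### 5.2. The associated diffusion

A *program* of integer length $T$ is a smooth function $b(\tau,\sigma)$ that vanishes unless $\frac1{10}\le\tau\le T-\frac1{10}$. All our programs have $C^2$ norms bounded by an absolute constant. They are concatenated in $\tau$.

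Let $r_1=m^{-K}$, where the constant $K$ is chosen at the end. Put $x_*=x_0-r_1e^{-(T+1)/\varepsilon}e_1$ and $B_*=B(x_*,r_1)$. Let $\varrho,\varphi,\vartheta$ be the radius, latitude and azimuth about $x_*$, with axis $e_3$, and set
$$\tau=T+1+\varepsilon\log(\varrho/r_1),\qquad\sigma=10m\varphi.$$
Then $x_0$ has $(\tau,\sigma)=(0,0)$, and $\partial B_*$ is the level $\tau=T+1$. Cut $b$ off smoothly between $|\sigma|=9m$ and $|\sigma|=10m$. We *insert* the program by replacing $A^b$ on $B_*$ by (5.1), with $n$ parallel to $e_\varphi-(b/L)e_\varrho$.

Write
$$V_1=(1,b),\qquad V_2=(-b/L^2,1),\qquad\Sigma=V_1\otimes V_1+\lambda V_2\otimes V_2,\qquad\mu=\frac{\cos\varphi}{1+b^2/L^2}.$$
Below, $\nabla'$ denotes the gradient in $(\tau,\sigma)$. Up to a constant factor, the energy $\int_{B_*}A\nabla v\cdot\nabla v$ equals
$$\int e^{\tau/\varepsilon}\Big(\mu\,\Sigma\nabla'v\cdot\nabla'v+\frac{v_\vartheta^2}{\varepsilon^2\cos\varphi}\Big)\,d\tau\,d\sigma\,d\vartheta.$$
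The weight $e^{\tau/\varepsilon}$ is the factor $\varrho^{d-2}$, and this is where $d=3$ enters.

Off the axis, $A$-harmonic functions are thus annihilated by $\mathcal G+(\varepsilon\mu\cos\varphi)^{-1}\partial_\vartheta^2$, where
$$\mathcal G=\frac{\varepsilon}{e^{\tau/\varepsilon}\mu}\nabla'\cdot\big(e^{\tau/\varepsilon}\mu\Sigma\nabla'\big)=\partial_\tau+b\,\partial_\sigma+\varepsilon\Sigma:\nabla'^2+O(\varepsilon(1+\lambda))\cdot\nabla'.\tag{5.2}$$
The remainder is uniform for $|\sigma|\le10m$. By Itô's formula, these functions are local martingales along the corresponding diffusion. We use the following properties.

* The pair $(\tau,\sigma)$ is Markov with generator $\mathcal G$.
* This generator depends on $y$ only through $\lambda$, which is even in $y$. It depends on $\tau$ only through $b$.
* Replacing $b$ by its *mirror image* $-b(\tau,-\sigma)$ reflects the process.
* Given the path of $(\tau,\sigma)$, the azimuth is Gaussian. After time $1/2$, its law modulo $2\pi$ is within $Ce^{-c/\varepsilon}$ of uniform in total variation.

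**Lemma 5.3.** *Let $\lambda\le m^3$ and $0<\zeta<1$. From any point with $|\sigma|\le8m$, the process stays within $\zeta$ of the trajectory of $V_1$ for time $2$, except with probability at most*
$$C\exp\big(-c\zeta^2/(\varepsilon(1+\lambda))\big).$$

*Proof.* By (2.2), the drift error and the quadratic variation rate are $O(\varepsilon(1+\lambda))$. Apply the exponential martingale inequality and Gronwall's lemma. ∎

Call an event *negligible* if it has probability $O(e^{-cm^3})$. A union of $e^{Cm}$ such events is negligible. Apply Lemma 5.3 with $\zeta=m^{-4}$ at the first passage of each integer level of $\tau$. Outside a negligible event, the next passage takes time between $1/2$ and $2$, and the path deviates from the flow $d\sigma/d\tau=b$ by $O(m^{-4})$. In particular, after entering one of several concatenated programs, the process does not return to the support of the previous one.

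### 5.3. Testing the parameter

Throughout this subsection, $\lambda\le m^3$. The *wells* are the intervals $I_j=[j-\frac18,j+\frac18]$, $j\in\mathbb Z$. We use two kinds of elementary program.

To *run* a function $v(\sigma)$ for length $T$ is to take $b=\chi(\tau)v(\sigma)$, with a cutoff $0\le\chi\le1$ equal to one on $[\frac15,T-\frac15]$. Running
$$v_0(\sigma)=-\frac{\sin(2\pi\sigma)}{2\pi}$$
contracts each well into itself. After $C\log m$ levels, the process is within $O(m^{-4})$ of the center of its well.

A *gate* implements a nondecreasing map $g:\mathbb Z\to\mathbb Z$ that is a translation near each of $\pm\infty$. Choose an increasing diffeomorphism $\Phi$ that maps $I_j$ into the middle half of $I_{g(j)}$, with $\Phi-\mathrm{id}$ periodic near $\pm\infty$. The gate is the velocity field of the isotopy $\mathrm{id}+\chi(\tau)(\Phi-\mathrm{id})$, where now $\chi$ rises from $0$ to $1$ on $[\frac1{10},\frac9{10}]$. Only finitely many different gates will occur.

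A *test* is a program that, outside a negligible event, carries $I_0$ into $I_1$ (acceptance) or $I_{-1}$ (rejection), and carries $I_j$ into $I_{j+\operatorname{sgn}j}$ for $j\ne0$. We require this only while $|\sigma|\le8m$.

Let $\eta=m^{-3}$. The *coin* is the following program.

1. Apply the gate $j\mapsto j+\operatorname{sgn}j$.
2. Run $v_0$ for length $\varepsilon^{-5}$.
3. Run $v_1$ for length $m^8$, where $v_1=0$ on $[-1,1]$ and $v_1=v_0$ for $|\sigma|\ge\frac32$.
4. Run $v_2$ for length $\varepsilon^{-5}$. Here $v_2=\sigma-\eta$ for $|\sigma|\le\frac12$, $v_2=v_0$ for $|\sigma|\ge\frac34$, and $v_2\operatorname{sgn}\sigma\ge c$ in between.

**Lemma 5.4.** *The coin is a test. Uniformly in $0<\lambda\le m^3$ and in the starting point in $I_0$, it accepts with probability*
$$\mathbb P(\sqrt{2\lambda}\,Z>1)+o(1),\qquad Z\sim\mathcal N(0,1).\tag{5.3}$$
*For $\lambda\in[\frac12,2]$, this probability is $\theta_\lambda+O(e^{-cm^3})$, where $\theta_\lambda$ does not depend on the starting point and $|\theta_\lambda-\theta_{\lambda'}|\le C\varepsilon^{-6}|\lambda-\lambda'|$.*

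*Proof.* The claim for wells other than $I_0$ follows from Lemma 5.3. We treat $I_0$ in three steps.

*Step 1: the outcome.* Stage 3 starts at $\sigma=O(m^{-4})$. During this stage, for $|\sigma|<1$,
$$\mathcal G=\partial_\tau+\varepsilon\partial_\tau^2+\varepsilon\lambda\Big(\partial_\sigma^2-\frac{\tan\varphi}{10m}\partial_\sigma\Big).$$
Its duration $t_*$ is independent of the Brownian motion driving $\sigma$, and $t_*/m^8\to1$ in probability. Note that $\varepsilon m^8=\eta^2$ and $\lambda\eta^2\le m^{-3}$. Outside a negligible event, $|\sigma|$ remains below $1/4$ and the accumulated drift is $O(\eta m^{-2})$. The final position is
$$\eta\big(\sqrt{2\lambda t_*/m^8}\,Z+O(1/m)\big).$$
Any position at distance at least $Cm^{-4}=C\eta/m$ from $\eta$ is carried by stage 4 to the well on its side. This proves (5.3).

It remains to exclude lingering near $\eta$. For $\lambda\le m^{-3}$, ending stage 3 above $\eta/2$ is negligible. For $m^{-3}\le\lambda\le m^3$, in the part of stage 4 where $\chi=1$ and $|\sigma|\le\frac12$,
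$$\mathcal G(\sigma-\eta)^2\ge2(\sigma-\eta)^2-C\varepsilon(1+\lambda)|\sigma-\eta|+2\varepsilon\lambda\ge\varepsilon\lambda.$$
The mean exit time from $|\sigma|\le\frac12$ is therefore at most $m^{17}$. By the Markov property, failure to exit by time $2m^{20}$ is negligible. After exit, the flow leads to $I_1$ or $I_{-1}$ well before the stage ends.

*Step 2: forgetting the starting point.* Let $\lambda\in[\frac12,2]$. Where $b=v_0$, all coefficients depend only on $\sigma$, and $\Sigma\ge cI$. With independent Brownian motions $W,W'$, we can write
$$d\sigma=a_1(\sigma)\,dt+s_1(\sigma)\,dW,\qquad d\tau=a_2(\sigma)\,dt+s_2(\sigma)\,dW+s_3(\sigma)\,dW',$$
where $s_3\ge c\sqrt\varepsilon$. For $0<|\sigma|<\frac14$,
$$\mathcal G|\sigma|^{1/2}\le(-c|\sigma|+C\varepsilon)|\sigma|^{-1/2}-c\varepsilon|\sigma|^{-3/2}\le-c\varepsilon.$$
The last inequality follows by treating $|\sigma|\ge C'\varepsilon$ and $|\sigma|<C'\varepsilon$ separately. Leaving through $|\sigma|=\frac14$ within polynomial time is negligible. Hence two copies started in $I_0$ at level $k$ both hit $\sigma=0$ within time $C/\varepsilon$, with probability at least $0.9$.

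Restart each clock at its hitting time and use a reflection coupling, with the same $W$ and opposite $W'$. The $\sigma$-coordinates now agree. The difference of the $\tau$-coordinates is a martingale that starts at $O(1/\varepsilon)$ and has quadratic variation rate at least $c\varepsilon$. It vanishes within time $C\varepsilon^{-3}$ with probability at least $0.9$.

The copies thus coalesce before level $k+\varepsilon^{-4}$ with probability at least $1/2$. Stage 2 allows $m^3$ successive attempts. The starting point therefore affects the acceptance probability by $O(e^{-cm^3})$.

*Step 3: dependence on $\lambda$.* Let $T_c\le C\varepsilon^{-5}$ be the length of the coin. Modify $\mathcal G$ for $|\sigma|\ge2$ by interpolating to $\partial_\tau+\varepsilon\nabla'\cdot\nabla'$ for $|\sigma|\ge3$. Let $\Theta_\lambda$ be the bounded solution of $\mathcal G\Theta_\lambda=0$ on $-1<\tau<T_c$ with the following data. It vanishes at $\tau=-1$. At $\tau=T_c$ it is a fixed smooth step, equal to $0$ for $\sigma\le-\frac12$ and to $1$ for $\sigma\ge\frac12$. Then $\theta_\lambda=\Theta_\lambda(0,0)$ is the acceptance probability up to $O(e^{-cm^3})$.

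In the variables $(\tau,\sigma)/\varepsilon$, the equation is uniformly elliptic with uniformly Lipschitz coefficients. Schauder estimates bound the first and second derivatives of $\Theta_\lambda$ in $(\tau,\sigma)$ by $C\varepsilon^{-2}$. Hence
$$|(\mathcal G_\lambda-\mathcal G_{\lambda'})\Theta_\lambda|\le C\varepsilon^{-1}|\lambda-\lambda'|.$$
Since $\mathcal G\tau\ge1/2$, comparison with a multiple of $T_c-\tau$ gives the Lipschitz bound. ∎

Define $\theta(y)=\theta_{\lambda(y)}$ on $J$. Its Lipschitz constant is at most $m^C$. By (5.3), its endpoint values tend to $\mathbb P(Z>\frac12)>0.3$ and $\mathbb P(Z>1)<0.17$, as Theorem 2.2 requires.

**Lemma 5.5.** *For each $S$ as in Theorem 2.2, there is a test of length $T_1\le e^{Cm}$ whose acceptance probability $P(y)$ from $(0,0)$ has the following properties when $\lambda\le m^3$. It is at least $1/2$ if $|y|\in J$ and $\operatorname{dist}(\theta(|y|),S)\le h$. It is $O(e^{-cm})$ unless $|y|\in J$ and $\operatorname{dist}(\theta(|y|),S)<3h$.*

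*Proof.* The mirror image of a test is its negation. To form the conjunction of two tests, concatenate the first test, the gate $j\mapsto j-1$, the second test, and the gate
$$g(j)=j\ \ (j\ge-1),\qquad g(-2)=-1,\qquad g(j)=j+2\ \ (j\le-3).$$
A path accepted by the first test enters the second in $I_0$. A rejected path passes through $I_{-2}$ and $I_{-3}$ to $I_{-1}$. Every other well moves one place outward, so the result is a test. Disjunction follows by mirroring.

A formula of depth at most $2m$ has length at most $e^{Cm}$ and keeps $|\sigma|\le4m+C$. By the strong Markov property, upper and lower bounds on acceptance probabilities propagate as they do for independent inputs. The total error is $O(e^{-cm^3})$.

Given $t\in[\frac18,\frac78]$, put $t_0=t$ and
$$t_{k+1}=\begin{cases}t_k^2,&t_k\ge\frac12,\\1-(1-t_k)^2,&t_k<\frac12.\end{cases}$$
These numbers stay in $[\frac18,\frac78]$. Let $\mathsf T_t$ be the formula of depth $m$ whose successive levels use the corresponding conjunctions and disjunctions.

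In the coordinate $\log(x/(1-x))$, the two maps have derivatives $2/(1+x)$ and $2/(2-x)$. These are at least $1$ everywhere, and at least $1+c$ within distance one of the image of $[\frac18,\frac78]$. The distance $\Delta$ from any orbit to the orbit of $t$ thus grows by at least $c\min\{\Delta,1\}$ per level. An initial distance $h/2$ exceeds one after $Cm^{2/3}$ levels and exceeds $cm$ after $m$ levels. With error $O(e^{-cm})$, the formula $\mathsf T_t$ therefore accepts when its inputs accept with probability at least $t+h/2$, and rejects when they accept with probability at most $t-h/2$.

Use a balanced tree to form
$$\bigvee_{t\in S}\Big(\mathsf T_{t-2h}(\text{coin})\wedge\mathsf T_{1-t-2h}(\text{mirrored coin})\Big).$$
Since $|S|\le\exp(m^{2/3})$, its depth is at most $2m$. For $|y|\in J$, the claims follow from Lemma 5.4 and a union bound. For $|y|\notin J$, (5.3) shows that the coin probabilities are either all below $0.17$ or all above $0.3$. Every conjunction then rejects with probability $1-O(e^{-cm})$. ∎

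### 5.4. Proof of Theorem 2.2

We define two programs $b^0,b^1$ of the same length, each in three parts.

1. Both begin with the test of Lemma 5.5, which ends at level $T_1$.
2. For length $Cm$, the program $b^0$ runs $v_0$ and the program $b^1$ runs $v_3$. Here $v_3=v_0$ for $\sigma\le0$ and for $\sigma\ge5m-\frac14$, and $v_3\ge c$ on $[\frac34,5m-\frac14]$. Thus $b^1$ carries $I_1$ into $I_{5m}$. Let $T_2$ be the final level.
3. Both run $v_0$ for length $T_3=\lceil\exp(m^{-1/4}/\varepsilon)\rceil$, so that $T=T_2+T_3$.

Insert $b^i$ to obtain the tensor $A^i$ and the control $z^i$. By Lemma 5.1, $F^i(y)=z^i(x_0;y)$ is realizable. Put $w=z^1-z^0$, so that $G(y)=w(x_0;y)$. The two tensors differ only where $T_1<\tau<T_2$ and $\sigma>0$. Write $\varrho(k)$ for the radius of level $k$, and note that $\varrho(T)\le e^{-1/\varepsilon}$.

*Step 1: the difference is localized.* The Caccioppoli inequality bounds the $L^2$ norms of $\nabla u^0$ and $\nabla z^0$ on $\{\tau<T_2\}$ by $Ce^{C|y|}\varrho(T_2)^{1/2}$. By Lemma 2.1, a bound of the same form holds for $\|w\|_{L^6}$. Apply (E1) on balls of radius $\varrho(T_2+1)/2$ centered at level $T_2+1$. For every $y$, this gives
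$$|w|\le Ce^{C|y|}e^{-1/(2\varepsilon)}\qquad\text{on }\{\tau=T_2+1\}.\tag{5.4}$$

*Step 2: the case $\lambda>m^3$.* Here $\ell<10m^{-1/2}/\varepsilon$, and so $(T_3-1)e^{-C\ell}\ge1/\varepsilon$ for large $m$. Use harmonic replacement in $\{\tau<T\}$ and apply (E3) $T_3-1$ times. The oscillation of each $z^i$ on $\{\tau\le T_2+1\}$ is at most $Ce^{C|y|}e^{-1/\varepsilon}$. Together with (5.4), this proves (a) in this case.

*Step 3: the case $\lambda\le m^3$.* Use harmonic replacement in $\{\tau<T_2+1\}$ and start the diffusion at $x_0$. Let $X$ be its position on first reaching level $T_1$. The law of $X$ is the same for both programs. Outside a negligible event, a rejected path then stays in $\sigma<0$ until level $T_2+1$. The two operators agree along such a path, and (5.4) applies at its end. Optional stopping gives
$$G(y)=\mathbb E\big[w(X;y)\,\mathbf 1_{\text{accept}}\big]+O\big(e^{C|y|}e^{-cm^3}\big).\tag{5.5}$$
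Lemma 5.5 now completes the proof of (a).

*Step 4: the values on $\partial B_*$.* Let $|y|\in J$, and put $g(y)=\partial_3z^b(x_*;y)$ and $r_2=r_1^{3/4}$. Until $K$ is chosen, the exponents in $m^C$ are independent of $K$.

Interior estimates bound $u^b$ and $z^b$ by $m^C$ in $C^{1,1/2}(B(x_0,r/4))$. Lemma 2.1 therefore gives $\|z^i-z^b\|_{L^6}\le m^Cr_1^{3/2}$. By (E1), $|z^i-z^b|\le m^Cr_1^{9/8}$ on $\{\varrho=r_2\}$. Taylor expansion of $z^b$ shows that the azimuthal mean $\bar z^i$ satisfies
$$\bar z^i=z^b(x_*)+g\,r_2\sin\varphi+O(m^Cr_1^{9/8})\qquad\text{on }\{\varrho=r_2\}.$$

In the annulus $\varrho(T)<\varrho<r_2$, the program vanishes. An explicit $A^i$-harmonic function there, of the type familiar from Schulgasser's spheres [14], is
$$U=\begin{cases}\Gamma r_1(\varrho/r_1)^s\sin\varphi,&\varrho\le r_1,\\ \big(\varrho+(\Gamma-1)r_1^3\varrho^{-2}\big)\sin\varphi,&\varrho\ge r_1.\end{cases}$$
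Here $s>0$ solves $s(s+1)=2/\ell^2$, and continuity of the flux gives $\Gamma=3/(2+\ell s)\in[1,\frac32]$.

The function $\bar z^i-z^b(x_*)-gU$ is $O(m^Cr_1^{9/8})$ on the outer sphere and $O(m^C)$ on the inner sphere. Harmonic replacement changes it by $O(m^Cr_2^2)$. The radial conductivity is $a\ell$ for $\varrho<r_1$ and $a$ beyond. The radial harmonic function equal to $1$ on the inner sphere and $0$ on the outer sphere is thus at most $\ell e^{-1/\varepsilon}$ at $\varrho=r_1$. The maximum principle yields
$$\bar z^i=z^b(x_*)+\Gamma r_1g\sin\varphi+O(m^Cr_1^{9/8})\qquad\text{on }\partial B_*.\tag{5.6}$$

*Step 5: the contribution of an accepted path.* Still assuming $|y|\in J$, start from a point $x$ with $\tau=T_1$ and $\sigma\in I_1$. Apply Lemma 5.3 with a small fixed $\zeta$. Each remaining level fails with probability at most $Ce^{-c/\varepsilon}$, and there are only $e^{o(1/\varepsilon)}$ such levels. With probability $1-O(e^{-c/\varepsilon})$, the diffusion for $b^i$ therefore reaches $\partial B_*$ at latitude $i/2+O(1/m)$. Its azimuth is conditionally uniform up to $O(e^{-c/\varepsilon})$.

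Harmonic replacement in $B_*$, optional stopping and (5.6) give
$$w(x;y)=\Gamma r_1g(y)\big(\sin\tfrac12+O(1/m)\big)+O(m^Cr_1^{9/8}).$$
Insert this in (5.5) at $y$ and $-y$, and recall that $P$ is even. By Lemma 5.2, for $y\in J$,
$$G(y)+G(-y)\ge P(y)\big(m^{-C}r_1-m^Cr_1^{9/8}\big)-Ce^{-cm}.$$
Choose $K$ so large that the bracket is at least half its first term. This proves (b), and Lemma 5.5 gives (c). ∎

## 6. Conclusion

Under Assumption 1, the Hermite approximation rate of [8] extends to interior point values in two dimensions but not in three. In three dimensions we identified the optimal order of the exponent for Hermite approximation, and for Gauss–Hermite quadrature with one parameter. No choice of $p$ restores an algebraic rate, and neither does continuity of the modes.

Our lower bounds hold along subsequences, and they make no claim about Hölder continuous modes. The modes in Theorem 3.3(2) are multiples of one function, as Assumption 1 permits. We leave open whether the triple logarithm also occurs for orthogonal Karhunen–Loève modes, and which modulus of continuity is needed for an algebraic rate.
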